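# A Short Proof of the Speedup Learning Theorem for Control Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadepalli and Natarajan (1996) showed that a problem solver made of ordered control rules can be learned efficiently from solved problems, provided the rule language is small and has tractable most specific generalizations and membership tests. We give a short, self-contained proof. If each example in a list is left out in turn, only a few can be missed, because the states at which a given rule fails to fire form a shattered set. Averaging over the omitted example proves the theorem. The argument needs no consistency lemma, no union bound over problem solvers, and no theorem from PAC learning. It also guarantees that the learned solver halts on every input. We illustrate the same method on macro-operators.

## 1. Introduction

A concept learner is shown objects and their labels. A speedup learner is shown problems and their solutions, and must produce a fast program that solves most new problems as its teacher would. A student of calculus, for instance, may know every rule of integration and still need worked examples to see when each should be used.

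Tadepalli and Natarajan (1996) formalized this task. Their main theorem on control rules, Theorem 2 of their paper, says when it suffices to generalize, as cautiously as possible, the states in which the teacher used each operator. They prove by induction on solution length that the learned solver is consistent with its sample. They then count the possible solvers and invoke a general theorem on consistent learners.

Our proof looks at the example that the learner did not see. If the learned solver misses it, there is a first state at which the right rule failed to fire. That same rule covers the states at which its operator was used in all the other examples. Many such failures would require exponentially many different rules, so failures are rare. The tools are classical ones from concept learning (Helmbold, Sloan, & Warmuth, 1990; Haussler, Littlestone, & Warmuth, 1994). Our contribution is to apply them to whole solutions, by keeping one state from each missed example.

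Sections 2 and 3 recall the setting. Section 4 proves the theorem on control rules, and Section 5 treats macro-operators. Section 6 compares the proof with earlier work, and Section 7 concludes.

## 2. Preliminaries

A *domain* consists of the state set $\Sigma^n=\{0,1\}^n$, a goal test, and operators $o_1,\dots,o_k$ mapping states to states. The goal test and the operators are procedures that run in time at most $t$. A *meta-domain* $\mathcal M$ is a set of domains.

A *problem* is a state, and a *solution* is an operator sequence leading from it to a goal. A *solver* is a deterministic program that returns an operator sequence or the failure symbol $\perp$. A *hypothesis space* $\mathcal F$ is a set of solvers. We write $\log$ for the logarithm to base 2.

## 3. Learning from solved problems

The teacher fixes a distribution $P$ on problems and a *target* $f\in\mathcal F$, whose outputs other than $\perp$ are solutions. Let $L$ be the greatest length of these solutions. An *example* is a pair $\langle x,f(x)\rangle$, with $x$ drawn from $P$ independently of the other examples. A solver $h$ *errs* on $x$ if $f(x)\ne\perp$ and $h(x)\neq f(x)$. The probability of this event under $P$ is $\mathrm{err}(h)$.

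**Definition 1** (Tadepalli & Natarajan, 1996) *A speedup learning algorithm for $\mathcal M$ in $\mathcal F$ is given a domain of $\mathcal M$, the parameters $n,\epsilon,\delta$, and access to examples. For every $P$ and every target $f\in\mathcal F$:*

1. *the number of examples it draws is polynomial in $n$, $1/\epsilon$, $1/\delta$ and its input length, and its running time is polynomial in these and $t$;*
2. *with probability at least $1-\delta$, its output $h$ satisfies $\mathrm{err}(h)\le\epsilon$; and*
3. *the running time of $h$ is bounded by a fixed polynomial in $n,L,t,1/\epsilon,1/\delta$.*

We keep two conventions of the original. Targets run in polynomial time, so that examples can be read in polynomial time. Also, $k$ is polynomial in $n$, as the original count of solvers requires. Without these conventions, our bounds are polynomial in $k$ and $L$ as well as the other parameters.

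## 4. Learning control rules

Let $C_n$ be the family of sets of states expressible in some language $C$. A *rule solver* is specified by *select-sets* $U_1,\dots,U_k\in C_n$. Until it reaches a goal, it applies the operator $o_i$ with the least $i$ such that $U_i$ contains the current state. If there is no such $i$, it returns $\perp$.

The *most specific generalization* $\mathrm{MSG}(S)$ of a set $S$ of states is the least member of $C_n$ containing $S$. Thus

$$S\subseteq W\in C_n\quad\Longrightarrow\quad S\subseteq \mathrm{MSG}(S)\subseteq W. \tag{1}$$

Since $C_n$ is finite, a unique minimal superset is the same thing as a least one.

### 4.1 The theorem and its proof

**Theorem 1** (Tadepalli & Natarajan, 1996, Theorem 2) *Let $\mathcal F$ be the space of rule solvers over $C$. Suppose that*

1. *for each domain of $\mathcal M$, some member of $\mathcal F$ solves all its solvable problems in polynomial time;*
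2. *$\mathrm{MSG}(S)$ exists for every $S\subseteq\Sigma^n$ and is computable in polynomial time;*
3. *membership in a set of $C_n$ is decidable in time polynomial in $n$; and*
4. *$\log|C_n|\le d$, where $d$ is polynomial in $n$.*

*Then $\mathcal M$ has a speedup learning algorithm in $\mathcal F$.*

```
procedure Rule-learner
    draw m = ⌈(kd+1)/(εδ)⌉ examples, and ignore those labeled ⊥;
    replay each solution from its problem;
    for i := 1 through k do
        V_i := MSG(the states at which o_i was applied);
    ℓ := the length of the longest solution seen (0 if none);
    output the rule solver with select-sets V_1, ..., V_k,
        made to return ⊥ if no goal is reached within ℓ steps
end Rule-learner
```

Figure 1: The learner of Tadepalli and Natarajan, with a step limit and a different sample size

**Proof:** We use the learner of Figure 1. Fix any problems $x_0,\dots,x_m$, and let $h_j$ be the solver learned from all their examples except the $j$th. Call $j$ *bad* if $h_j$ errs on $x_j$. We claim that at most $kd+1$ indices are bad.

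Set aside the one index, if any, whose solution is strictly longer than all the others. For each remaining bad $j$, the step limit of $h_j$ is long enough for $f(x_j)$. Hence there is a first state $s_j$ along that solution at which the teacher applies some $o_i$ and $h_j$ does not. Charge $j$ to $o_i$. By (1), every learned select-set lies inside the teacher's, so $h_j$ cannot choose an operator earlier than $o_i$ at $s_j$. Therefore

$$s_j \text{ is outside the } i\text{th select-set of } h_j. \tag{2}$$

Let $J$ be the set of indices charged to $o_i$, and for $I\subseteq J$ put $W_I=\mathrm{MSG}(\{s_r:r\in I\})$. If $j\in I$, then $s_j\in W_I$. If $j\in J\setminus I$, then $h_j$ was trained on examples applying $o_i$ at every $s_r$ with $r\in I$. Its $i$th select-set then contains $W_I$ by (1), so $s_j\notin W_I$ by (2). Thus the $2^{|J|}$ sets $W_I\in C_n$ are distinct, and $|J|\le d$. Summing over the $k$ operators proves the claim.

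Now draw $x_0,\dots,x_m$ independently from $P$. By symmetry, all indices are equally likely to be bad, so

$$\mathbb E[\mathrm{err}(h_0)]=\Pr[0\text{ is bad}]\le\frac{kd+1}{m+1}\le\epsilon\delta. \tag{3}$$

Markov's inequality gives $\Pr[\mathrm{err}(h_0)>\epsilon]\le\delta$.

Finally, the learner applies at most $mL$ operators and generalizes $k$ sets of at most $mL$ states. Its output takes at most $L$ steps on any input, each involving one goal test, at most $k$ membership tests and one operator. By conditions 2–4, both run in polynomial time. $\square$

### 4.2 Termination and sample size

The proof is complete, and nothing in this subsection is needed for it. Condition 1 only ensures that there is a target worth imitating.

The step limit cannot be omitted in general. Take distinct states $a,b,g$, with $g$ the only goal, and let $C_n=\{\emptyset,\{a\},\Sigma^n\}$. Let $o_1$ send every state to $g$, and let $o_2$ fix $a$ and send every other state to $g$. The target with $U_1=\{a\}$ and $U_2=\Sigma^n$ solves every problem in at most one step. Training on $b$ alone gives $V_1=\emptyset$ and $V_2=\Sigma^n$, and these rules loop forever at $a$. The original interpreter has no step limit. If every tuple of select-sets is assumed to give an efficient solver, we can also drop the limit, along with the "$+1$" in the numerator of (3).

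Our proof shows that the states $s_j$, $j\in J$, are *shattered*: every subset of them is cut out by a member of $C_n$. So (3) holds with $d$ equal to the VC dimension of $C_n$, the greatest size of a shattered set. This can be much smaller than $\log|C_n|$. For intervals of $n$-bit integers, including the empty interval, the expected error is at most $(2k+1)/(m+1)$, whatever the values of $n$ and $L$.

The sample size in Figure 1 is linear in $1/\delta$, which Definition 1 permits. The original algorithm uses a sample logarithmic in $1/\delta$. That figure can be recovered from (2) by the classical calculation, which we include for completeness.

**Lemma 1** (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987) *Fix a family of at most $N$ sets of problems, and draw $m\ge\frac1\epsilon(\ln N+\ln\frac1\delta)$ problems independently from $P$. With probability at least $1-\delta$, every set in the family that contains them all has $P$-measure at least $1-\epsilon$.*

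**Proof:** A set of smaller measure contains them all with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}\le\delta/N$. Sum over the family. $\square$

Suppose that $L$ is an input, as it is in the original algorithm, and use it as the step limit. Say that $(W_1,\dots,W_k)\in C_n^k$ *covers* $x$ if $f(x)=\perp$, or if $f(x)$ applies each $o_i$ only at states of $W_i$. The learned tuple covers every training problem. By the argument for (2), the learned solver errs on no problem that this tuple covers. Lemma 1 with $N=|C_n|^k$ then gives the original sample size $\frac1\epsilon(k\log|C_n|\ln2+\ln\frac1\delta)$.

## 5. Learning macro-operators

Now let a state be a vector of $n$ ordered features, each with at most $v$ values, and let there be a single goal $\langle g^1,\dots,g^n\rangle$. A domain is *serially decomposable* if, for every $i$, the value of feature $i$ after an operator depends only on the previous values of features $1,\dots,i$ (Korf, 1985).

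A *macro table* holds an operator sequence $M_{j,i}$ in each cell $(j,i)$. This sequence must take every solvable state beginning with $g^1,\dots,g^{i-1},j$ to a state beginning with $g^1,\dots,g^i$. The table is *nonredundant* if no strict prefix of an entry meets the requirement for its cell. The table's solver runs through $i=1,\dots,n$, each time applying $M_{j,i}$, where $j$ is the current value of feature $i$.

The *serial parser* of Tadepalli and Natarajan replays each training solution and cuts it into $n$ consecutive pieces. The $i$th piece is the shortest one, possibly of length zero, after which features $1,\dots,i$ have their goal values. It is stored in cell $(j,i)$, where $j$ is the value of feature $i$ at the start of the piece. The learned solver returns $\perp$ if it needs an unfilled cell.

**Theorem 2** (Tadepalli & Natarajan, 1996, Theorem 4) *Suppose that*

1. *the domains of $\mathcal M$ are serially decomposable in the given feature order;*
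2. *$\mathcal F$ consists of the solvers of nonredundant macro tables in that order; and*
3. *$v$ is polynomial in $n$.*

*Then the serial parser with $m=\lceil\frac1\epsilon(nv\ln2+\ln\frac1\delta)\rceil$ examples is a speedup learning algorithm for $\mathcal M$ in $\mathcal F$.*

**Proof:** We first show that the parser copies exactly the entries that the teacher used. Consider a state in a solution at which the teacher starts $M_{j,i}$. This state is solvable and begins with $g^1,\dots,g^{i-1},j$, so the macro brings the first $i$ features to their goal values. If a strict prefix did this too, then by serial decomposability it would do so from every state with the same beginning, contrary to nonredundancy. Hence each cut falls at the end of the teacher's macro.

Say that a set of cells *covers* $x$ if $f(x)=\perp$, or if the teacher uses only those cells on $x$. The set of filled cells covers every training problem, and the learned solver errs on no problem that this set covers. There are at most $2^{nv}$ sets of cells, so Lemma 1 gives the required accuracy.

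Parsing takes at most $mL$ operator applications and $O(m(L+n))$ comparisons of states. The learned solver applies at most $n$ macros, each of length at most $L$. $\square$

Lemma 1 is needed here only for the stated sample size. Among $m+1$ examples, each bad index must use a cell that no other example uses, so at most $nv$ indices are bad. As in (3), the expected error is at most $nv/(m+1)$, which already gives learnability.

## 6. Discussion and Related Work

The closest work is the proof of Tadepalli and Natarajan (1996), which is the simplest earlier proof of Theorem 1 that we know. The learning algorithms are theirs. So is the observation behind (2), that cautious generalization cannot make an earlier rule fire, which builds on learning with one-sided error (Natarajan, 1987). We replace the rest of their argument: the consistency induction, the dimension bound for the space of solvers, and the appeal to their Theorem 1 on consistent learners. In their place are one count and one average.

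The original proof is not long, so the saving is modest. Our argument does, however, also handle examples labeled $\perp$ and learned rules that might loop, without a separate analysis and without knowledge of $L$. For Theorem 2, the parsing argument and the count of $2^{nv}$ partial tables are theirs, and we have only condensed them.

Helmbold et al. (1990) analyzed most specific generalization for intersection-closed concept classes. The fact that a minimal set of points with a given generalization is shattered is standard in that literature (see also Auer & Ortner, 2007), and our sets $W_I$ use the same idea. Averaging over an omitted example is the leave-one-out method, as used by Haussler et al. (1994). Darnstädt (2015) obtained the optimal sample bound for intersection-closed classes. Those results concern independently drawn points. The states along a solution are dependent, which is why we omit whole solutions and keep one state from each.

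Tadepalli and Natarajan also suggest a route through worst-case mistake bounds. For a learner that keeps most specific generalizations, this route fails. Identify the states with $0,\dots,2^n-1$, let a single operator send every state to the goal $0$, and let $C_n$ consist of the intervals $[0,a]$. Then $\log|C_n|=n$. Yet if the target selects every state and the problems arrive in the order $1,2,\dots,2^n-1$, the learner misses every one.

Later work is more general. Khardon (1999) extends the analysis of Occam algorithms to action strategies in stochastic domains. Hanneke, Mehalel, and Moran (2026) use sample compression, including stable compression, to learn from full generation traces with a sample size independent of their length. Li (2026) obtains the optimal such bound through one-inclusion graphs and a new combinatorial dimension. The last two works concern sample size, and they rely on considerably more machinery than Theorem 1 needs.

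## 7. Conclusions

The learnability of ordered control rules follows from one fact about finite lists of solved problems: at most $k\log|C_n|+1$ of them are missed by the solver learned from the others. The same count gives a bound on expected error in terms of VC dimension, for a solver that halts on every input.
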